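# Nearly Tight Guarantees for Committing Policies in the Pandora's Box Problem with Sequential Inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pandora's box problem with sequential inspections, an agent may open a box fully or first buy a cheaper signal about its prize. A *committing policy* fixes the first inspection mode of every box before the search begins. Aouad, Ji, and Shaposhnik (2026) proved that such policies secure a $1-1/e\approx0.632$ fraction of the optimal profit, and the recent sharp order-selection prophet inequality raises this to $0.7454$. We show that (1) a committing policy that secures a $0.7638$ fraction can be computed deterministically with quadratically many arithmetic operations; (2) no guarantee above $0.77791$ is possible; and (3) as prizes become rare, the guarantee rises to $0.7772$, within $0.001$ of the best possible in that regime.

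**Keywords:** Pandora's box problem, committing policies, approximation algorithms

## 1. Introduction

Sequential search models describe how an agent should pay for information before choosing among uncertain alternatives. In the model of Weitzman (1979), each alternative is a box that can be opened for a fee, and a threshold rule is optimal. Aouad et al. (2026) add a second inspection mode: a box can be *partially* opened, which reveals a signal about its prize. The resulting problem, Pandora's Box with Sequential Inspection (PSI), is NP-hard.

Recruiting gives a concrete picture. An employer can invite a candidate on site at once or begin with a remote screening. The optimal choice depends on how the other interviews have gone. A simpler practice assigns each candidate to one of the two tracks in advance, after which a threshold rule schedules the interviews. Aouad et al. prove that a suitable assignment retains a $1-1/e$ fraction of the optimal profit.

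This paper addresses two questions. How much can be lost by committing in advance? Can an assignment with nearly the best worst-case guarantee be found quickly?

### 1.1. Results and contributions

Let $\rho^*$ be the infimum, over PSI instances, of the ratio between the profit of the best committing policy and the optimal profit.

*A stronger guarantee.* We prove that $\rho^*\ge0.7638$ (Theorem 1). The guarantee holds against Whittle's integral, which bounds the optimum from above. The algorithm computes one probability per box, applies a fixed function to it, and rounds the result.

*Limits of commitment.* A family of identical boxes shows that $\rho^*<0.77791$ (Theorem 2). We do not determine $\rho^*$ exactly.

*Rare prizes.* If each prize is positive with probability at most $\varepsilon$, a variant of the algorithm achieves $0.7772(1-2\varepsilon)$ (Theorem 3). The instances of Theorem 2 are of this kind, so the limiting worst-case ratio in this regime lies in $[0.7772,\,0.77791]$.

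The proofs use the fact that the two modes of a box cross only once as the outside option grows. This lets us split Whittle's integral between the modes and compare it with our policy one prize level at a time.

### 1.2. Related Work

*The Pandora's box problem and its variants.* Capped values go back to Kleinberg et al. (2016). For nonobligatory inspection, Beyhaghi and Kleinberg (2019) obtain a $1-1/e$ guarantee from the adaptivity gap of Asadpour and Nazerzadeh (2016), and Aouad et al. (2026) follow this route for PSI. With nonobligatory inspection, committing policies in fact achieve $4/5$ (Guha et al. 2008, Beyhaghi and Cai 2023), and more general policies yield approximation schemes (Beyhaghi and Cai 2023, Fu et al. 2023). Theorem 2 shows that the constant $4/5$ does not extend to PSI. Scully and Doval (2024) randomize the mode of each box independently, as we do. Their probabilities depend on the box alone, whereas ours also depend on its competitors.

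*Bandit superprocesses.* Our upper bound is due to Whittle (1980) and Brown and Smith (2013). We use its representation through surrogate values, developed by Scully and Doval (2024) and Chawla et al. (2026). For general inspection processes under matroid constraints, Bowers et al. (2025) achieve $1/2-\varepsilon$, and Chawla et al. (2025) achieve $1-1/e$ with committing policies. The constant $1-1/e$ is the best we have found stated for committing policies in PSI.

*Prophet inequalities.* The optimal order-selection ratio was recently shown to equal the i.i.d. constant $0.7454\ldots$ of Hill and Kertz (1982) and Kertz (1986); see Peng and Tang (2026), arXiv:2612.23684, and arXiv:2612.26700. This ratio transfers to PSI (Remark 1), so we regard it as the bound to beat. From Peng and Tang (2022) we borrow the idea of securing a fixed fraction of each variable's probability of being the maximum. Our proofs do not use a prophet inequality.

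## 2. Problem Formulation

There are $N$ boxes. Box $i$ has a prize $V_i\ge0$ and a type $T_i$. The pairs $(V_i,T_i)$ are independent and have known distributions. *P-opening* a closed box costs $c_i^P\ge0$ and reveals $T_i$. *F-opening* a closed or partially open box costs $c_i^F\ge0$ and reveals $(V_i,T_i)$. The agent may stop at any time and collect $y$, the best prize in a fully open box, with $y=0$ initially. Let $J$ be the optimal expected prize net of costs.

We assume that the pairs $(V_i,T_i)$ have finite supports, of total size $M$. Remark 2 removes this assumption from the main existence result.

### 2.1. Opening thresholds and committing policies

Following Aouad et al., let $\sigma_i^F$, $\sigma_i^{F|t}$, and $\sigma_i^P$ be the smallest solutions of $G_i^F=0$, $G_i^t=0$, and $G_i^P=0$, where
$$
G_i^F(y)=\mathbb E(V_i-y)^+-c_i^F,\qquad G_i^t(y)=\mathbb E[(V_i-y)^+\mid T_i=t]-c_i^F,
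$$
$$
G_i^P(y)=\mathbb E\big[G_i^{T_i}(y)^+\big]-c_i^P .
$$
The *capped values* are
$$
K_i=\min\{V_i,\sigma_i^F\}^+,\qquad \widetilde K_i=\min\{V_i,\sigma_i^{F|T_i},\sigma_i^P\}^+ .
$$
If $\mathbb E(X-\sigma)^+=c$, then $\mathbb E(\min\{X,\sigma\}-y)^+=(\mathbb E(X-y)^+-c)^+$. Applying this identity once for $K_i$ and twice for $\widetilde K_i$ gives
$$
\mathbb E(K_i-y)^+=G_i^F(y)^+,\qquad \mathbb E(\widetilde K_i-y)^+=G_i^P(y)^+\qquad(y\ge0).
$$

A partition $(F,P)$ of $[N]$ defines the *committing policy* $\pi^{F,P}$. It may F-open closed boxes in $F$, P-open closed boxes in $P$, and F-open partially open boxes. It takes the permitted action with the largest threshold, and stops when no permitted threshold exceeds $y$. We denote its expected profit by $J^{F,P}$.

### 2.2. An illustrative example

**Example 1.** Let $N$ be large, $q=(\ln7)/N$, and $\delta=N^{-2}$. The boxes are identical. With probability $\delta$, a box has type "exceptional" and prize $1+q/\delta$. Otherwise it has type "ordinary," and its prize is $1$ with probability $q$ and $0$ otherwise. The costs are $c^F=q$ and $c^P=2q/3+\delta(1-q)$.

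While no prize has been found, F-opening gains about $q$ per box and P-opening gains about $q/3$. Once a unit prize is in hand, F-opening gains nothing, while P-opening still gains about $q/3$. An adaptive policy can switch modes at the first success. A committing policy must guess how many full inspections it will need.

## 3. Relaxations and Upper Bounds

The proofs for this section appear in Appendix A.

### 3.1. Whittle's integral

The function $g_i=\max\{G_i^F,G_i^P,0\}$ is convex on $[0,\infty)$, has slopes in $[-1,0]$, and vanishes at infinity. Hence there are independent *surrogate values* $W_i\ge0$ with $\mathbb E(W_i-y)^+=g_i(y)$. Whittle's integral is $J^W=\mathbb E\max_iW_i$. The following facts are known (Aouad et al. 2026, Section 4), and we include a short proof.

**Lemma 1.** *We have $J\le J^W$. For every partition $(F,P)$,*
$$
J^{F,P}=\mathbb E\max\Big\{\max_{i\in F}K_i,\ \max_{i\in P}\widetilde K_i\Big\}.
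$$

**Remark 1.** Observe $W_1,\dots,W_N$ in this order. The optimal stopping values satisfy $y_i=y_{i+1}+g_i(y_{i+1})$, with $y_{N+1}=0$. Commit box $i$ to a mode that attains $g_i(y_{i+1})$. The chosen capped values satisfy the same recursion, so $J^{F,P}\ge y_1$. Since the order is arbitrary, the order-selection prophet inequality gives $\rho^*\ge0.7454$.

### 3.2. Splitting the bound between the two modes

For a *level* $z\ge0$, put $a_i(z)=\Pr[K_i>z]$ and $b_i(z)=\Pr[\widetilde K_i>z]$.

**Lemma 2.** *For every box $i$:*

1. *There is $\tau_i\in[0,\infty]$ such that $g_i=(G_i^F)^+$ on $[0,\tau_i)$ and $g_i=(G_i^P)^+$ on $[\tau_i,\infty)$.*
2. *At every level $z$, either $a_i(z)=0$ or $a_i(z)\ge b_i(z)$.*

The number $\tau_i$ plays the role of the FP-threshold of Aouad et al. Say that box $i$ *wins* if $W_i$ is the largest surrogate value, with ties going to the smaller index. Given $W_i=w$, this happens with probability
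$$
\eta_i(w)=\prod_{j<i}\Pr[W_j<w]\prod_{j>i}\Pr[W_j\le w].
$$
Define
$$
p_i=\eta_i(\tau_i)\ \text{ if }0<\tau_i<\infty,\qquad p_i=0\ \text{ if }\tau_i=0,\qquad p_i=1\ \text{ if }\tau_i=\infty. \tag{1}
$$
Informally, $p_i$ is the probability that the competition is weak enough for F-opening to be the better mode.

Write $W_i=Q_i(S_i)$, where the $S_i$ are independent and uniform on $(0,1)$ and $Q_i$ is nonincreasing. Let $\bar\eta_i(s)=\eta_i(Q_i(s))$.

**Lemma 3.** *We have $J^W=\int_0^\infty\Lambda(z)\,dz$, where*
$$
\Lambda(z)=\sum_{i}\left(\int_0^{a_i(z)}\min\{\bar\eta_i(s),p_i\}\,ds+\int_0^{b_i(z)}(\bar\eta_i(s)-p_i)^+\,ds\right).
$$

## 4. Simple Approximately Optimal Policies

The proofs for this section appear in Appendix B.

### 4.1. Randomized commitments

**Definition 1.** Let $\alpha\in(0,1)$ and $\beta=1-\alpha$. A *rule* is a positive, continuous, nonincreasing function $k$ on $[0,1]$ such that $f(p)=p\,k(p)$ is nondecreasing, concave, and at most $\beta+\alpha p$.

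Given a rule, place each box $i$ in $F$ independently with probability $x_i=f(p_i)$. By Lemma 1, the expected profit is
$$
\Psi(x)=\int_0^\infty(1-m(z))\,dz,\qquad m(z)=\prod_i\big(1-x_ia_i(z)-(1-x_i)b_i(z)\big).
$$

**Algorithm 1.**

1. Compute the distributions of $K_i$, $\widetilde K_i$, and $W_i$, and the numbers $p_i$ in (1).
2. Set $x_i=f(p_i)$ for every box.
3. For $i=1,\dots,N$, replace $x_i$ by whichever of $0$ and $1$ gives the larger value of $\Psi$.
4. Return $\pi^{F,P}$ with $F=\{i:x_i=1\}$.

Since $\Psi$ is affine in each coordinate, Step 3 never decreases it. All the curves are piecewise linear with $O(M)$ breakpoints in total. Using prefix and suffix products in Step 3, the algorithm takes $O(M^2)$ arithmetic operations.

The next lemma is our main tool for comparing $1-m(z)$ with $\alpha\Lambda(z)$. It separates the boxes that can exceed level $z$ only through P-opening. The effect of all other boxes is summarized by a single number $v$.

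**Lemma 4.** *Fix a rule and a level $z$, and let $I=\{i:a_i(z)=0\}$. Suppose that $\theta>0$ satisfies*
$$
\frac{f(e)}{1-sf(e)}\ge\theta\,e\,k\big((1-s)e\big)\qquad\text{for all }e\in[0,1]\text{ and }0\le s<\max_ia_i(z). \tag{2}
$$
*Then there are numbers $b_i'\in[0,b_i(z)]$ for $i\in I$, and $v\in[0,u]$ with $u=\prod_{i\in I}(1-b_i')$, such that*
$$
\Lambda(z)\le1-v-\sum_{i\in I}p_ib_i', \tag{3}
$$
$$
m(z)\le\prod_{i\in I}\big(1-(1-x_i)b_i'\big)\cdot\exp\Big(-\theta\int_v^uk(w)\,dw\Big). \tag{4}
$$
*Moreover, $\sum_{i\in I}p_ib_i'\le\Pr[\max_i\widetilde K_i>z]$.*

### 4.2. A guarantee for all instances

Set $\lambda=0.486$, $\beta=\lambda^2$, and $\alpha=1-\beta=0.763804$. With $p^*=\lambda/(1+\lambda)$ and $h=(1-\lambda)/(1+\lambda)$, use
$$
f(p)=\begin{cases}p/(p+h),&0\le p\le p^*,\\ \beta+\alpha p,&p^*\le p\le1.\end{cases} \tag{5}
$$

**Theorem 1.** *On every PSI instance, Algorithm 1 with rule (5) returns a committing policy that satisfies*
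$$
J^{F,P}\ge0.7638\,J^W\ge0.7638\,J .
$$

The linear piece of (5) P-opens a box with probability $\alpha(1-p_i)$. This collects an $\alpha$ fraction of what Whittle's integral credits to very large and unlikely prizes. The curved piece keeps a box from being F-opened often when that mode is almost never useful.

**Remark 2.** A committing policy with this guarantee also exists for arbitrary integrable prizes, countably many types, and positive costs. Approximate each $V_i$ in $L^1$ by a finite-valued function of itself, and merge all but finitely many types. The curves $(G_i^F)^+$ and $(G_i^P)^+$ then converge uniformly. Since $\mathbb E\max\{Y,X\}=\mathbb EY+\mathbb E(X-Y)^+$, both $J^W$ and each of the $2^N$ values $J^{F,P}$ converge. The proof of Lemma 1 does not use finite supports, so the inequality passes to the limit.

### 4.3. The limits of commitment

**Theorem 2.** *For the instances of Example 1,*
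$$
\limsup_{N\to\infty}\ \frac{\max_{(F,P)}J^{F,P}}{J}\le\frac{14+7\ln(7/3)}{12+7\ln7}<0.77791 .
$$

### 4.4. Rare prizes

In Example 1, each box is unlikely to hold a positive prize. On all instances with this property, a second rule nearly matches Theorem 2. Set $\mu_0=0.335$, $\beta=\mu_0(1-\mu_0)$, and $\alpha=1-\beta=0.777225$. With $u_0=\mu_0^2/\alpha$, use
$$
f(p)=\begin{cases}\alpha p/(\beta+\alpha p),&0\le p\le u_0,\\ \beta+\alpha p,&u_0\le p\le1.\end{cases} \tag{6}
$$

**Theorem 3.** *If $\Pr[V_i>0]\le\varepsilon<1/2$ for every box, then Algorithm 1 with rule (6) returns a committing policy that satisfies $J^{F,P}\ge0.7772\,(1-2\varepsilon)\,J^W$.*

## 5. Conclusions and Future Directions

In the worst case, fixing the inspection modes in advance costs between $22.2\%$ and $23.7\%$ of the optimal profit. For rare prizes, the worst-case loss tends to a value between $22.2\%$ and $22.3\%$. The exact value of $\rho^*$ remains open. A natural next step is to correlate the mode of a box that is likely to hold a prize with the modes of its competitors. It would also be useful to extend Lemma 4 to the selection of several boxes.

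# Electronic Companion

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

In any state, let $U$ be the expected maximum of the following independent terms:

- the incumbent prize $y$;
- $W_i$, for each closed box $i$;
- $\min\{V_i,\sigma_i^{F|t}\}^+$ conditioned on $T_i=t$, for each partially open box $i$ of type $t$.

Consider an action on box $i$. Let $X$ be the term of this box and $Y$ the maximum of all other terms. Then $U=\mathbb E[Y+g(Y)]$, where $g(w)=\mathbb E(X-w)^+$. The expected value of $U$ after the action, minus the cost of the action, is $\mathbb E[Y+G(Y)]$. Here $G$ is $G_i^F$, $G_i^P$, or $G_i^t$, according to the action. In each case $G\le g$, and stopping yields $y\le U$. Induction on the number of openings still possible shows that $U$ bounds the optimal value. Thus $J\le J^W$.

For $\pi^{F,P}$, replace $W_i$ by $K_i$ if $i\in F$ and by $\widetilde K_i$ if $i\in P$. Now $g=G^+$ for every permitted action. The policy's action has the largest permitted threshold $\sigma$, and $\sigma>y$, so $Y\le\sigma$ almost surely. Hence $G(Y)\ge0$ and $G(Y)=g(Y)$. When the policy stops, every term is at most $y$, so $U=y$. The same induction therefore holds with equality. $\square$

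### A.2. Proof of Lemma 2

The difference
$$
G_i^P(y)-G_i^F(y)=\mathbb E\big[(-G_i^{T_i}(y))^+\big]-c_i^P
$$
is continuous and nondecreasing in $y$. Let $\tau_i$ be the first $y\ge0$ at which it is nonnegative, or $\infty$ if there is none. This proves part 1.

If $z\ge\sigma_i^F$, then $a_i(z)=0$. Otherwise $\{K_i>z\}=\{V_i>z\}\supseteq\{\widetilde K_i>z\}$. This proves part 2. $\square$

### A.3. Proof of Lemma 3

We have $J^W=\sum_i\mathbb E[W_i\eta_i(W_i)]$. Fix a box and drop its index. Write $\eta=\phi+\psi$, where $\phi=\min\{\eta,p\}$ and $\psi=(\eta-p)^+$. We claim that
$$
\phi(W)\overset d=\phi(K),\qquad\psi(W)\overset d=\psi(\widetilde K),\qquad\mathbb E[W\eta(W)]=\mathbb E[K\phi(K)]+\mathbb E[\widetilde K\psi(\widetilde K)]. \tag{7}
$$
If $\tau=0$, then $\phi=0$ and $W\overset d=\widetilde K$. If $\tau=\infty$, then $\psi=0$ and $W\overset d=K$. In both cases (7) is immediate.

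Suppose that $0<\tau<\infty$. For $X\ge0$, the right and left derivatives of $y\mapsto\mathbb E(X-y)^+$ are $-\Pr[X>y]$ and $-\Pr[X\ge y]$. Also,
$$
\mathbb E[X;X>y]=\mathbb E(X-y)^++y\Pr[X>y],
$$
and the same holds with $\ge$ in place of $>$. By Lemma 2 and continuity, the curves of $W$ and $K$ agree on $[0,\tau]$. Therefore $W$ and $K$ have the same probability and the same partial expectation on each half-line $(y,\infty)$ with $0\le y<\tau$, and on each $[y,\infty)$ with $0\le y\le\tau$. The function $\phi$ is a nondecreasing step function that is constant on $[\tau,\infty)$, so it is a combination of the indicators of these half-lines.

Likewise, $W$ and $\widetilde K$ agree on each $(y,\infty)$ with $y\ge\tau$, and on each $[y,\infty)$ with $y>\tau$. Since $\psi$ vanishes on $[0,\tau]$, it is a combination of their indicators. This proves (7).

Finally, $\mathbb E[K\phi(K)]=\int_0^\infty\mathbb E[\phi(K);K>z]\,dz$. The event $\{K>z\}$ is the top $a(z)$ fraction of the distribution of $K$. Since $\phi$ is nondecreasing and $\phi(K)\overset d=\phi(W)$, the integrand equals $\int_0^{a(z)}\phi(Q(s))\,ds$. The same argument applies to $\widetilde K$ and $\psi$. Summing over the boxes completes the proof. $\square$

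## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4

We omit $z$ from the notation. Let $L=[N]\setminus I$. By Lemma 2, $b_j\le a_j$ for $j\in L$.

*Step 1: Bounding $\Lambda$.* For $i\in I$, let $b_i'$ be the length of the initial interval $\{s\le b_i:\bar\eta_i(s)>p_i\}$. Let $E$ be the event that $S_i\le b_i'$ for some $i\in I$, so that $\Pr[E]=1-u$. Box $i\in I$ contributes
$$
\Pr[i\text{ wins},\ S_i\le b_i']-p_ib_i'\ \ge0
$$
to $\Lambda$. In particular, $\sum_{i\in I}p_ib_i'\le\Pr[E]\le1-\prod_i(1-b_i)$, which is the last assertion of the lemma.

Box $j\in L$ contributes $\int_0^1d_j(s)\,ds$, where
$$
d_j=\bar\eta_j\ \text{ on }(0,b_j],\qquad d_j=\min\{\bar\eta_j,p_j\}\ \text{ on }(b_j,a_j],\qquad d_j=0\ \text{ elsewhere}.
$$
Let $\nu_j(s)$ be the probability that $j$ beats all other boxes of $L$, given $S_j=s$. Put $e_j=\min\{d_j,u\nu_j\}$. Since $E$ is independent of the boxes in $L$,
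$$
d_j(s)\le\bar\eta_j(s)\le u\nu_j(s)+\Pr[j\text{ wins},\ E\mid S_j=s].
$$
Hence $\int d_j\le\int e_j+\Pr[j\text{ wins},\ E]$. Only one box wins, so
$$
\Lambda\le1-u-\sum_{i\in I}p_ib_i'+\sum_{j\in L}\int_0^1e_j .
$$
Set $v=u-\sum_{j\in L}\int e_j$. Since $\sum_{j\in L}\int\nu_j\le1$, we have $v\in[0,u]$, and (3) follows.

*Step 2: One box of $L$.* Let $r_j$ equal $1$ on $(0,b_j]$, $x_j$ on $(b_j,a_j]$, and $0$ elsewhere. Then $\int_0^1r_j=x_ja_j+(1-x_j)b_j$. The function $r_j$ is nonincreasing, so $\int_0^sr_j\ge s\,r_j(s)$. Also $r_j\ge f(e_j)$, because $f$ is nondecreasing with $f(0)=0$ and $f\le1$. Therefore
$$
-\ln\Big(1-\int_0^1r_j\Big)=\int_0^1\frac{r_j(s)\,ds}{1-\int_0^sr_j}\ge\int_0^1\frac{f(e_j(s))\,ds}{1-sf(e_j(s))}\ge\theta\int_0^1e_j(s)\,k\big(u(1-s)\nu_j(s)\big)\,ds. \tag{8}
$$
The last step uses (2), the bound $e_j\le u\nu_j$, and the monotonicity of $k$.

*Step 3: Summing over $L$.* If $L$ is empty or $u=0$, then $v=u$ and (4) is clear. Otherwise, list the pairs $(j,w)$, with $j\in L$ and $w$ in the support of $W_j$, by decreasing $w$ and then by increasing $j$. On the interval $\{s:Q_j(s)=w\}$, the function $\nu_j$ is constant. There, $(1-s)\nu_j(s)$ decreases at rate $\nu_j$. It starts at the probability that no earlier pair is realized, and ends at the probability that no pair up to and including $(j,w)$ is realized. These ranges tile $[0,1]$.

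Consequently, the maps $s\mapsto u(1-s)\nu_j(s)$ carry the measures $u\nu_j(s)\,ds$, summed over $j\in L$, to Lebesgue measure on $[0,u]$. They carry the smaller measures $e_j(s)\,ds$ to a measure on $[0,u]$ of density at most $1$ and mass $u-v$. Since $k$ is nonincreasing, its integral against such a measure is at least $\int_v^uk$.

Summing (8) thus bounds the factors of $m$ indexed by $L$ by $\exp(-\theta\int_v^uk)$. The factor of a box $i\in I$ is $1-(1-x_i)b_i\le1-(1-x_i)b_i'$. This proves (4). $\square$

### B.2. Proof of Theorem 1

By Lemmas 1 and 3, it suffices to prove that $m(z)\le1-\alpha\Lambda(z)$ at every level.

*Step 1: Properties of the rule.* Here $k(w)=1/(w+h)$ on $[0,p^*]$ and $k(w)=\alpha+\beta/w$ on $[p^*,1]$. At $p^*$, both pieces of $f$ have value $\lambda$ and slope $\alpha$. Thus $k$ is a rule. Since $\lambda\le1/2$, we have $f'(0)=1/h\le\alpha/\beta$, so
$$
f(p)\le\min\{\beta+\alpha p,\ \alpha p/\beta\}. \tag{9}
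$$
The function $H(w)=1/k(w)-w$ is constant on $[0,p^*]$. On $[p^*,1]$, its derivative is $\beta/(\beta+\alpha w)^2-1\le0$. Hence
$$
\frac{f(e)}{1-sf(e)}=\frac e{H(e)+(1-s)e}\ge\frac e{H((1-s)e)+(1-s)e}=e\,k\big((1-s)e\big),
$$
and (2) holds with $\theta=1$.

Let $\Phi(w)=\exp(-\int_w^1k)$. Then $\Phi(w)=\Phi(0)(1+w/h)$ on $[0,p^*]$, and $\Phi(w)=w^\beta e^{-\alpha(1-w)}$ on $[p^*,1]$. On the second interval,
$$
\Phi''(w)=\Phi(w)\,\frac{(\beta+\alpha w)^2-\beta}{w^2}\ge0 .
$$
As $\Phi$ is continuously differentiable, it is convex on $[0,1]$. We also use three numerical facts:
$$
\ln\Phi(0)=\ln(1-\lambda)-(1-\lambda)+\beta\ln p^*=-1.4435\ldots<-1.4430\ldots=\ln\beta, \tag{10}
$$
$$
\frac{1-\beta p^*}h=2.66\ldots>2.46\ldots=\frac{\alpha^2}\beta,\qquad\alpha^2=0.58\ldots>0.47\ldots=2\beta. \tag{11}
$$

*Step 2: Merging the boxes of $I$.* Apply Lemma 4. For $i\in I$, let $\ell_i=b_i'\prod_{j\in I,\,j<i}(1-b_j')$. Then $\ell_i\le b_i'$ and $\sum_i\ell_i=1-u$. Put $p=\sum_i\ell_ip_i/(1-u)$, or $p=0$ if $u=1$.

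Consider independent events of probabilities $b_i'$, and mark event $i$ independently with probability $x_i$. The product in (4) is the probability that every event that occurs is marked. This requires that no event occur or that the first one to occur be marked. The product is therefore at most
$$
u+\sum_i\ell_ix_i\le u+(1-u)f(p),
$$
by concavity of $f$. Also $\sum_ip_ib_i'\ge(1-u)p$. By (3) and (4), it remains to prove that
$$
\big(u+(1-u)f(p)\big)\frac{\Phi(v)}{\Phi(u)}\le\beta+\alpha v+\alpha p(1-u)\qquad(0\le v\le u). \tag{12}
$$
The left side is convex in $v$ and the right side is affine, so we check only the endpoints. At $v=u$, (12) follows from $f(p)\le\beta+\alpha p$.

*Step 3: The endpoint $v=0$.* Put $\gamma=1-2\beta$ and
$$
R(u)=\frac{\beta+\gamma u}{1-\beta u}.
$$
Average the two bounds in (9) with weights $\kappa=(1-u)/(1-\beta u)$ and $1-\kappa$. Since $1-\alpha\kappa=R(u)$, this gives $f(p)\le\kappa\beta+R(u)\alpha p/\beta$. Since $u+(1-u)\kappa\beta=R(u)$, we obtain
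$$
u+(1-u)f(p)\le\frac{R(u)}\beta\big(\beta+\alpha p(1-u)\big).
$$
Thus (12) at $v=0$ follows once we show that
$$
R(u)\le\beta\,\Phi(u)/\Phi(0)\qquad(0\le u\le1). \tag{13}
$$

On $[0,p^*]$, (13) reads $1+\gamma u/\beta\le(1+u/h)(1-\beta u)$. This holds whenever $(1-\beta u)/h\ge\beta+\gamma/\beta=\alpha^2/\beta$, which (11) guarantees.

On $[p^*,1]$, the derivative of $\ln(\Phi/R)$ is
$$
\frac{\beta+\alpha u}u-\frac{\alpha^2}{(1-\beta u)(\beta+\gamma u)} .
$$
It has the sign of the cubic $C(u)=(\beta+\alpha u)(1-\beta u)(\beta+\gamma u)-\alpha^2u$. We have $C(0)>0$ and $C(1)=0$, and $C'(1)=\alpha(\alpha^2-2\beta)>0$ by (11). The leading coefficient is negative. So $C$ has one root in $(0,1)$, one root at $1$, and one root above $1$. On $(0,1)$ it is first positive and then negative.

It follows that $\Phi/R$ attains its minimum over $[p^*,1]$ at an endpoint. We have already proved (13) at $p^*$. At $u=1$ it reads $\Phi(0)\le\beta$, which is (10). $\square$

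### B.3. Proof of Theorem 2

*Committing policies.* Substitution in the defining equations gives
$$
\sigma^F=1,\qquad\sigma^{F|\text{ordinary}}=0,\qquad\sigma^{F|\text{exceptional}}=1+q/\delta-q,\qquad\sigma^P=q/(3\delta).
$$
Thus $K$ is Bernoulli with mean $q'=\delta+(1-\delta)q$, and $\mathbb E\widetilde K=q/3$. If $|F|=j$, Lemma 1 gives
$$
J^{F,P}\le1-(1-q')^j+(N-j)q/3 .
$$
With $\xi=jq$, the right side equals $1-e^{-\xi}+(\ln7-\xi)/3+o(1)$, uniformly in $j$. This expression is largest at $\xi=\ln3$. Hence
$$
\max_{(F,P)}J^{F,P}\le\frac{2+\ln(7/3)}3+o(1).
$$

*An adaptive policy.* Visit the boxes in order. F-open while $y=0$, and P-open while $y=1$. On finding an exceptional box, F-open it if necessary and stop.

A visit at $y=0$ raises the expected profit by $\mathbb EV-c^F=q'$. A visit at $y=1$ raises it by $\delta(q/\delta-q)-c^P=q/3-\delta$, which is positive for large $N$. The expected number of visits at $y=0$ is $n_0=(1-(1-q')^N)/q'$. With probability at least $1-1/N$, no box is exceptional and all boxes are visited. So the expected number of visits at $y=1$ is at least $N-1-n_0$. Therefore
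$$
J\ge q'n_0+(q/3-\delta)(N-1-n_0)\longrightarrow\frac67+\frac13\Big(\ln7-\frac67\Big)=\frac{12+7\ln7}{21}.
$$
Dividing the two bounds proves the theorem. $\square$

### B.4. Proof of Theorem 3

Here $k(w)=\alpha/(\beta+\alpha w)$ on $[0,u_0]$ and $k(w)=\alpha+\beta/w$ on $[u_0,1]$. At $u_0$, both pieces of $f$ equal $\mu_0$, and the slope drops from $\alpha\beta/\mu_0^2$ to $\alpha$. Thus $k$ is a rule. All $a_i(z)$ and $b_i(z)$ are at most $\varepsilon$. For $s\le\varepsilon$,
$$
f(e)\ge f((1-s)e)\ge(1-\varepsilon)\,e\,k((1-s)e),
$$
so (2) holds with $\theta=1-\varepsilon$. We use the following claim, which is proved below.

**Claim 1.** *Let $p\in[0,1]$, $u\in(0,1]$, $v\in[0,u]$, and $t=-\ln u$. Put $A=(1-f(p))t+\int_v^uk$. Then $1-e^{-A}\ge\alpha(1-v-pt)$.*

Apply Lemma 4. Let $B=\sum_{i\in I}b_i'$ and $p=\sum_{i\in I}p_ib_i'/B$, with $p=0$ if $B=0$. Since $b_i'\le\varepsilon$, we have $B\ge(1-\varepsilon)t$. By concavity of $f$,
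$$
\sum_{i\in I}(1-x_i)b_i'\ge(1-f(p))B .
$$
So (4) gives $m(z)\le e^{-(1-\varepsilon)A}$. Using the concavity of $A\mapsto1-e^{-A}$, then Claim 1, and then (3),
$$
1-m(z)\ge(1-\varepsilon)\,\alpha\,(1-v-pt)\ge\alpha\big((1-\varepsilon)\Lambda(z)-\varepsilon pB\big).
$$
By Lemma 4, $pB\le\Pr[\max_i\widetilde K_i>z]$. By Lemma 1, this probability integrates over $z$ to $J^{\emptyset,[N]}\le J^W$. Integrating gives $\Psi(x)\ge\alpha(1-2\varepsilon)J^W$. $\square$

**Proof of Claim 1.** Fix $p$ and $u$. Put $\mu=e^{-A}$ and $\Delta(v)=\alpha(1-v-pt)+\mu-1$. Let $v$ maximize $\Delta$ over $[0,u]$. We show that $\Delta(v)\le0$, using $\Delta'(v)=\mu k(v)-\alpha$.

*Case 1: $v=u$.* We have
$$
\mu=u^{1-f(p)}\le1-(1-f(p))(1-u)\le1-\alpha(1-p)(1-u).
$$
Hence $\Delta\le\alpha p(1-u-t)\le0$.

*Case 2: $v<u$ and $v\le u_0$.* Maximality gives $\Delta'(v)\le0$, that is, $\mu\le\beta+\alpha v$. Hence $\Delta\le0$.

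*Case 3: $u_0<v<u$.* Now $\Delta'(v)=0$ and $\Delta''(v)\le0$. These conditions say that $\mu=1-\beta/(\beta+\alpha v)$ and $(\beta+\alpha v)^2\le\beta$. Therefore
$$
v=\frac{\mu\beta}{\alpha(1-\mu)},\qquad0.335\le\mu\le1-\sqrt\beta<0.53 .
$$
Since $\mu A=-\mu\ln\mu$, we may write $\Delta=\alpha(1-v-pt)-\mu A-(1-\mu+\mu\ln\mu)$. Substituting $k(w)=\alpha+\beta/w$, $t=\int_u^1dw/w$, and the value of $v$ yields
$$
\Delta=\int_u^1\big(\mu f(p)-\alpha p-\mu\alpha(1-w)\big)\frac{dw}w-Z(\mu),
$$
where
$$
Z(\mu)=\beta+\mu\ln\mu-\mu\beta\ln\frac{\mu\beta}{\alpha(1-\mu)} .
$$
For $p\le u_0$, put $\zeta=\beta+\alpha p$. Then
$$
\mu f(p)-\alpha p=\mu+\beta-\mu\beta/\zeta-\zeta\le(\sqrt\mu-\sqrt\beta)^2 .
$$
For $p\ge u_0$, the left side decreases in $p$, so the same bound holds. Thus $\Delta\le D(\mu)-Z(\mu)$, where
$$
D(\mu)=\int_0^1\Big((\sqrt\mu-\sqrt\beta)^2-\mu\alpha(1-w)\Big)^+\frac{dw}w=\mu\alpha\big(\chi+(1-\chi)\ln(1-\chi)\big)
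$$
and $\chi=(\sqrt\mu-\sqrt\beta)^2/(\mu\alpha)$.

The function $D$ is convex, because its integrand is convex in $\mu$. The function $Z$ is convex on $(0,1-\sqrt\beta]$, because $Z''(\mu)=(1-\beta/(1-\mu)^2)/\mu$. Evaluating the closed forms gives:

| $\mu$ | $D(\mu)$ | $Z(\mu)$ | $Z'(\mu)$ |
|---|---|---|---|
| $0.335$ | $<0.0003$ | $>0.0008$ | $>0.002$ |
| $0.37$ | $<0.0007$ | $>0.0017$ | $>0.049$ |
| $0.53$ | $<0.006$ | | |

On $[0.335,0.37]$, convexity gives $D<0.0007<0.0008<Z$. On $[0.37,1-\sqrt\beta]$, the function $Z$ lies above the line $0.0017+0.049(\mu-0.37)$. This line exceeds $D$ at $0.37$ and at $0.53$, and hence everywhere between them. So $\Delta<0$ in this case as well. $\square$
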